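\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short convergence proof for the successive difference-of-convex method
for two-stage stochastic conic programs via Slater points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Wang proposed a successive difference-of-convex (SDC) method for
two-stage nonconvex nonsmooth stochastic conic programs, and stated that its
accumulation points are KKT points. Their argument bounds the dual iterates
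through a case analysis based on Robinson's constraint qualification. We give a
short proof of the same theorem that needs no bound on the dual iterates. When
the stopping condition is tested against a Slater point, the term containing
these iterates eventually has a fixed sign and can be discarded. A primal
variational inequality remains, and the theorem follows by passing to the limit
in it. The proof allows linearly dependent equality constraints. It also yields
the companion theorem for separable, possibly discontinuous, regularizers.
\end{abstract}

\noindent\textbf{Keywords:} Two-stage stochastic conic program,
Difference-of-convex method, Slater condition, KKT point

\noindent\textbf{MSC Classification:} 90C15, 90C26, 90C46

\section{Introduction}\label{sec:intro}

Let $p_1,\dots,p_K>0$ be the probabilities of $K$ scenarios. With a first-stage
decision $x$ and second-stage decisions $y_1,\dots,y_K$, the two-stage nonconvex
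nonsmooth stochastic conic program of Zhang and Wang \cite{ZW} has the extensive
form
\begin{equation}\label{eq:model}
\begin{aligned}
\min_{x,y_1,\dots,y_K}\quad & c(x)+P_0(U_0x+u_0)
   +\sum_{i=1}^K p_i\bigl[q_i(y_i)+P_i(U_iy_i+u_i)\bigr]\\
\text{s.t.}\quad & Ax=a,\qquad Bx-b\in -C_0,\\
& A_{1,i}y_i+A_{2,i}x=d_i,\qquad W_iy_i+T_ix-h_i\in -C_i,\qquad i=1,\dots,K.
\end{aligned}
\end{equation}
Here $C_0,\dots,C_K$ are closed convex cones with nonempty interior. Write $\Phi$
for the feasible set. The following standing assumptions are taken from
\cite{ZW}, whose labels we retain throughout.
\begin{description}
\item[A1.] Each $P_i$ is real-valued, lower semicontinuous (lsc) and bounded below.
\item[A2.] The functions $c,q_1,\dots,q_K$ are convex and of class $C^2$.
\item[A3.] The set $\Phi$ is compact.
\item[A5.] There is a Slater point, that is, a feasible point at which every
conic constraint holds in the interior of its cone.
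\end{description}
Assumption A4 of \cite{ZW}, on finiteness of the recourse values, is not needed
below.

The SDC method of \cite{ZW} replaces each $P_i$ by its Moreau envelope,
linearizes the concave part of the envelope, and solves the resulting stochastic
variational inequality (SVI) inexactly by progressive hedging \cite{RS}. The main
result, \cite[Theorem~5]{ZW}, says that accumulation points are KKT points when
the $P_i$ are continuous and two qualification conditions hold. Its proof adapts
the normalization argument of Liu, Pong and Takeda \cite[Theorem~2]{LPT}. The
subgradients and the constraint multipliers are normalized together, and an
unbounded sequence is excluded in three cases. The first case splits again and
uses Robinson's constraint qualification (RCQ).

Other ways of passing from approximate to exact KKT points are known. Chen, Guo,
Lu and Ye \cite{CGLY} treat non-Lipschitz objectives with finitely many equality
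and inequality constraints. Cone continuity \cite{AMRS} and its extensions
\cite{BKMW,DJKM} take the required closedness property as a hypothesis, which
must then be verified. The argument closest to ours is that of Kanzow and Steck
\cite[Theorem~5.4]{KS}, who eliminate the multipliers of an augmented Lagrangian
method by testing against feasible points. They need an asymptotic bound on the
product of the multipliers with the constraint values. A small natural residual,
which is what the SDC method delivers, does not by itself give such a bound; see
the example in \cite[Sect.~3]{BKMW}.

In this paper we test against \emph{Slater} points, for which no such bound is
needed. The reason is the standard fact that a direction pointing into the
relative interior of a convex set also does so from nearby points of the set.
This gives the one-line inequality \eqref{eq:sign}, which removes the dual
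iterates from the analysis. The RCQ, the joint normalization and the case
analysis then become unnecessary. The other ingredients are not new: the
classical multiplier rule under Slater's condition, and the treatment of proximal
points and horizon subgradients in \cite{LPT}. We include their proofs, so that
the main theorem rests only on the separation theorem and Moreau's decomposition.

Sect.~\ref{sec:prelim} fixes notation. Sect.~\ref{sec:opt} recalls the KKT
condition and the multiplier rule. Sect.~\ref{sec:sdc} describes the method and
proves its convergence, and Sect.~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $(w)_j$ for the $j$th coordinate of a vector $w$, and $\ri C$ for the
relative interior of a convex set $C$. For $w^*\in C$, the normal cone $N_C(w^*)$
consists of all $g$ with $\ip{g}{w-w^*}\le0$ for every $w\in C$. The polar of a
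cone $\cK$ is denoted by $\cK^\circ$.

Subgradients are understood as in \cite[Definition~8.3]{RW}. Thus
$\lambda\in\hat\partial P(\zeta)$ means that
$P(v)\ge P(\zeta)+\ip{\lambda}{v-\zeta}+o(\|v-\zeta\|)$. Consider sequences with
$\zeta^t\to v^*$, $P(\zeta^t)\to P(v^*)$ and $\lambda^t\in\hat\partial P(\zeta^t)$.
The limits of such $\lambda^t$ form $\partial P(v^*)$, and the limits of
$\alpha_t\lambda^t$ with $\alpha_t\downarrow0$ form $\partial^\infty P(v^*)$.

We use two classical facts about $\R^n$.
\begin{itemize}
\item \emph{Separation} \cite[Theorem~11.2]{R}. If a nonempty affine set does not
meet a nonempty relatively open convex set, then some hyperplane contains the
former and has the latter in one of its open half-spaces.
\item \emph{Moreau's decomposition} \cite{Mo}. If $\cK$ is a closed convex cone
and $m=\Proj_{\cK^\circ}(z)$, then $z-m\in\cK$ and $\ip{m}{z-m}=0$.
\end{itemize}

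\section{Optimality condition}\label{sec:opt}

Put $w=(w_0;w_1;\dots;w_K):=(x;y_1;\dots;y_K)\in\R^n$ and $p_0:=1$, and define
\[
f(w):=c(x)+\sum_{i=1}^Kp_iq_i(y_i),\qquad
\cU(w):=(U_iw_i+u_i)_{i=0}^K,\qquad
P(v):=\sum_{i=0}^Kp_iP_i(v_i).
\]
Let $U$ be the block diagonal matrix with blocks $U_i$. Stack the constraint
functions into one affine map $G$ with Jacobian $L$, and let $\cK$ be the
corresponding product of zero cones and the cones $-C_i$. Then \eqref{eq:model}
reads
\begin{equation}\label{eq:prob}
\min_w\ f(w)+P(\cU(w))\qquad\text{s.t.}\quad G(w)\in\cK .
\end{equation}
A point $w$ is a Slater point exactly when $G(w)\in\ri\cK$.

\begin{definition}[{\cite[Definition~2]{ZW}}]
A point $w^*\in\Phi$ is a \emph{KKT point} of \eqref{eq:prob} if
\[
\nabla f(w^*)+U^T\lambda^*+L^TM^*=0\quad\text{for some }
\lambda^*\in\partial P(\cU(w^*)),\ M^*\in N_\cK(G(w^*)).
\]
\end{definition}

The following lemma is the textbook multiplier rule (compare
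\cite[Theorem~23.9]{R}), with its usual proof.

\begin{lemma}\label{lem:slater}
Assume A5, and let $w^*\in\Phi$. If $\ip{g}{w-w^*}\le0$ for every Slater point
$w$, then $g=L^TM$ for some $M\in N_\cK(G(w^*))$. In particular,
$g\in N_\Phi(w^*)$.
\end{lemma}

\begin{proof}
The affine set $\{(G(w);\ip{g}{w-w^*}):w\in\R^n\}$ does not meet
$\ri\cK\times(0,\infty)$. Separation gives $M,\alpha,\beta$ such that
\[
\ip{M}{s}-\alpha r<\beta=\ip{M}{G(w)}-\alpha\ip{g}{w-w^*}
\qquad\text{for all } s\in\ri\cK,\ r>0,\ w\in\R^n .
\]
Taking a Slater point $w$ and $s=G(w)$ shows that $\alpha>0$, so we may scale to
$\alpha=1$. The equality then says that $g=L^TM$ and $\beta=\ip{M}{G(w^*)}$.
Since $\ri\cK$ is dense in $\cK$, letting $r\downarrow0$ in the inequality gives
$M\in N_\cK(G(w^*))$. Finally, $\ip{g}{w-w^*}=\ip{M}{G(w)-G(w^*)}\le0$ for all
$w\in\Phi$.
\end{proof}

\section{The SDC method and its convergence}\label{sec:sdc}

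\subsection{Description of the method}

Fix $\eta_1,\eta_2,\eta_3>0$, weights $\tau_0>0$ and $\tau_1=\dots=\tau_K>0$, and
a sequence $\rho_t\downarrow0$. Outer iteration $t$ of \cite[Algorithm~1]{ZW}
consists of inner steps $l=0,1,\dots$. Given the current primal point $\bar w$,
an inner step selects proximal points
\begin{equation}\label{eq:prox}
\zeta_i\in\operatorname*{arg\,min}_{v_i}
\Bigl\{P_i(v_i)+\frac1{2\rho_t}\|v_i-(U_i\bar w_i+u_i)\|^2\Bigr\},
\qquad i=0,\dots,K.
\end{equation}
Up to an additive constant, the linearized and regularized objective is
\[
F(w):=f(w)+\sum_{i=0}^Kp_i\Bigl[\frac1{2\rho_t}\|U_iw_i+u_i-\zeta_i\|^2
+\frac{\tau_i}2\|w_i-\bar w_i\|^2\Bigr].
\]
The SVI of the step is the KKT system for minimizing $F$ over $\Phi$. Progressive
hedging is run until it returns a pair $(w;M)$ that satisfies
$F(w)\le F(\bar w)+\eta_2/(l+1)^2$ and has a small natural residual:
\begin{equation}\label{eq:res}
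\left\|\begin{pmatrix}\nabla F(w)+L^TM\\[2pt]
M-\Proj_{\cK^\circ}(M+G(w))\end{pmatrix}\right\|\le\eta_1\rho_t .
\end{equation}
The outer iteration ends if
\begin{equation}\label{eq:step}
\sum_{i=0}^Kp_i\tau_i\|w_i-\bar w_i\|\le\eta_3\rho_t^2 .
\end{equation}
Otherwise the next inner step starts from $\bar w:=w$.

We denote by $w^t,M^t,\bar w^t,\zeta^t$ the values in the last inner step of outer
iteration $t$. Thus $(w^t;M^t)$ is the iterate called $\mathbf z^{t,l_t}$ in
\cite{ZW}. As in \cite[Theorem~5]{ZW}, the infinite sequence of outer iterates is
taken as given. Termination of the inner loops is a separate question, which we
do not address.

\subsection{Global convergence}

At an accumulation point $w^*$ of $\{w^t\}$, with $v^*:=\cU(w^*)$, the remaining
hypotheses of \cite[Theorem~5]{ZW} are as follows.
\begin{description}
\item[A7.] If $\lambda\in\partial^\infty P(v^*)$ and $U^T\lambda=0$, then $\lambda=0$.
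\item[A10.] Each $P_i$ is continuous.
\item[A11.] $\bigl(-U^T\partial^\infty P(v^*)\bigr)\cap N_\Phi(w^*)=\{0\}$.
\end{description}

We first rewrite the stopping conditions. Set
\[
v^t:=\cU(\bar w^t),\qquad
\lambda^t_i:=\frac{p_i}{\rho_t}(v^t_i-\zeta^t_i),\qquad
m^t:=\Proj_{\cK^\circ}(M^t+G(w^t)),\qquad
s^t:=M^t+G(w^t)-m^t .
\]
By Moreau's decomposition,
\begin{equation}\label{eq:compl}
m^t\in\cK^\circ,\qquad s^t\in\cK,\qquad \ip{m^t}{s^t}=0 .
\end{equation}

\begin{lemma}\label{lem:stop}
We have $\lambda^t\in\hat\partial P(\zeta^t)$ and
\begin{equation}\label{eq:approx}
s^t-G(w^t)\to0,\qquad \nabla f(w^t)+U^T\lambda^t+L^Tm^t\to0 .
\end{equation}
If $w^t\to w^*$ along a subsequence, then $\zeta^t\to v^*=\cU(w^*)$ along it.
\end{lemma}

\begin{proof}
The vector $s^t-G(w^t)=M^t-m^t$ is the second block in \eqref{eq:res}, so it tends
to zero. The first block differs from $\nabla f(w^t)+U^T\lambda^t+L^TM^t$ by the
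vector with components\footnote{In formulas (21)--(22) of \cite{ZW} the
regularization term is multiplied by $U^T$, apparently by a misprint. That reading
replaces $\tau_iI$ here by $\tau_iU_i^T$ and leaves the proof unchanged.}
\[
p_i\bigl(\rho_t^{-1}U_i^TU_i+\tau_iI\bigr)(w_i^t-\bar w_i^t),
\]
which is $O(\rho_t)$ by \eqref{eq:step}. This proves \eqref{eq:approx}.

With $\|v\|_p^2:=\sum_{i=0}^Kp_i\|v_i\|^2$, condition \eqref{eq:prox} gives
\[
P(\zeta^t)+\frac1{2\rho_t}\|\zeta^t-v^t\|_p^2\le P(v)+\frac1{2\rho_t}\|v-v^t\|_p^2
\qquad\text{for all }v .
\]
Expanding the right-hand square about $\zeta^t$ shows that
$\lambda^t\in\hat\partial P(\zeta^t)$. Along the subsequence, $v^t\to v^*$ by
\eqref{eq:step}, and the choice $v=v^*$ gives
$\|\zeta^t-v^t\|_p^2\le\|v^*-v^t\|_p^2+2\rho_t(P(v^*)-\inf P)\to0$.
\end{proof}

\begin{theorem}[{\cite[Theorem~5]{ZW}}]\label{thm:main}
Let $w^*$ be an accumulation point of the SDC iterates $\{w^t\}$. If A5, A7, A10
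and A11 hold, then $w^*$ is a KKT point of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
Pass to a subsequence with $w^t\to w^*$. By \eqref{eq:approx} we have
$s^t\to G(w^*)$, and hence $w^*\in\Phi$.

Let $w$ be any Slater point. The vectors $s^t+G(w)-G(w^*)$ lie in the linear span
of $\cK$ and converge to $G(w)\in\ri\cK$. They therefore belong to $\cK$ for all
large $t$, and \eqref{eq:compl} gives
\begin{equation}\label{eq:sign}
\ip{L^Tm^t}{w-w^*}=\ip{m^t}{s^t+G(w)-G(w^*)}\le0 .
\end{equation}
Combining this with \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:vi}
\liminf_{t\to\infty}\ \ip{\nabla f(w^*)+U^T\lambda^t}{w-w^*}\ge0
\qquad\text{for every Slater point }w .
\end{equation}

By Lemma~\ref{lem:stop} and A10, we have $\lambda^t\in\hat\partial P(\zeta^t)$,
$\zeta^t\to v^*$ and $P(\zeta^t)\to P(v^*)$. Suppose that $\{\lambda^t\}$ is
unbounded. Along a further subsequence, $\|\lambda^t\|\uparrow\infty$ and
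$\lambda^t/\|\lambda^t\|$ converges to a unit vector
$\lambda\in\partial^\infty P(v^*)$. Dividing by $\|\lambda^t\|$ in \eqref{eq:vi}
and applying Lemma~\ref{lem:slater} gives $-U^T\lambda\in N_\Phi(w^*)$. Then
$U^T\lambda=0$ by A11, and $\lambda=0$ by A7, a contradiction.

So a subsequence of $\{\lambda^t\}$ converges to some $\lambda^*\in\partial P(v^*)$.
By \eqref{eq:vi} and Lemma~\ref{lem:slater},
$-\nabla f(w^*)-U^T\lambda^*=L^TM^*$ for some $M^*\in N_\cK(G(w^*))$.
\end{proof}

Inequality \eqref{eq:vi} was derived without A7, A10 and A11. It therefore also
applies to discontinuous regularizers such as $\|\cdot\|_0$. For this we use
\cite[Theorem~9.13]{RW}: a real-valued lsc function whose horizon subdifferential
at a point is $\{0\}$ is Lipschitz near that point.

\begin{theorem}[{\cite[Theorem~6]{ZW}}]\label{thm:sep}
Suppose that $\cU$ is the identity and $P(w)=\sum_{j=1}^n\psi_j((w)_j)$ with lsc
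functions $\psi_j:\R\to\R$. Let $w^*$ be an accumulation point of $\{w^t\}$, and
let $J:=\{j:\partial^\infty\psi_j((w^*)_j)\ne\{0\}\}$. Assume that
$\partial\psi_j((w^*)_j)=\R$ for all $j\in J$, and that some Slater point agrees
with $w^*$ in the coordinates $J$. Then $w^*$ is a KKT point of \eqref{eq:prob}.
\end{theorem}

The last assumption follows from the one made in \cite{ZW}, namely the RCQ for the
system in which the coordinates $J$ are fixed. Indeed, $G$ is affine, so adding
the RCQ direction to $w^*$ produces such a Slater point.

\begin{proof}
Pass to a subsequence with $w^t\to w^*$, so that $w^*\in\Phi$ and \eqref{eq:vi}
holds. By Lemma~\ref{lem:stop},
$(\lambda^t)_j\in\hat\partial\psi_j((\zeta^t)_j)$ and $\zeta^t\to w^*$. For
$j\notin J$ the function $\psi_j$ is Lipschitz near $(w^*)_j$. Hence
$(\lambda^t)_j$ is bounded, and we may assume that it converges to some
$(\bar\lambda)_j\in\partial\psi_j((w^*)_j)$. Put $(\bar\lambda)_j:=0$ for $j\in J$.

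Append the equations $(w)_j=(w^*)_j$, $j\in J$, to the constraints. The enlarged
system has a Slater point, and by \eqref{eq:vi} each of its Slater points
satisfies $\ip{\nabla f(w^*)+\bar\lambda}{w-w^*}\ge0$. Lemma~\ref{lem:slater} for
this system gives
\[
\nabla f(w^*)+\bar\lambda+\mu+L^TM^*=0,
\]
where $M^*\in N_\cK(G(w^*))$ and $\mu$ is supported on $J$. Finally,
$\bar\lambda+\mu\in\prod_j\partial\psi_j((w^*)_j)\subseteq\partial P(w^*)$, where
the inclusion follows by summing the inequalities that define regular
subgradients.
\end{proof}

\subsection{Observations}

(I) \emph{Accumulation points exist.} Suppose that $\|w^t\|\to\infty$ along a
subsequence, with $w^t/\|w^t\|\to d\ne0$. Then \eqref{eq:approx} gives
$Ld=\lim s^t/\|w^t\|\in\cK$. So $\Phi$ contains a ray in the direction $d$,
contrary to A3. Hence $\{w^t\}$ is bounded.

\medskip\noindent
(II) \emph{The stopping conditions do not bound the dual iterates.} The proof in
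\cite{ZW} uses linear independence of the gradients of the equality constraints,
which it infers from A5. This inference fails when equations are redundant. Take
$K=1$, scalar $x$ and $y_1$, $f=P=0$, and $\cU$ the identity. Impose $x\le1$,
$y_1\le1$, $y_1=0$ and two copies of $x=0$. All the assumptions of
Theorem~\ref{thm:main} hold. Let $w^t=\bar w^t=\zeta^t=0$, and let $M^t$ have
entries $t$ and $-t$ for the two copies and zeros elsewhere. Every stopping
condition is met, although $\|M^t\|\to\infty$. The argument of \cite{ZW} can be
repaired by first eliminating redundant equations. The proof above needs no such
step.

\medskip\noindent
(III) \emph{What the proofs use.} The algorithm enters only through
\eqref{eq:prox}--\eqref{eq:step}, so the choice of inner solver and the test on
$F(w)$ play no role. Of A2, only the continuity of $\nabla f$ is used. The cones
need not be symmetric, and A3 is used only in (I).

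\section{Conclusions}\label{sec:concl}

We have proved the convergence theorem for the SDC method under its original
hypotheses, together with its separable counterpart. Both follow from the primal
inequality \eqref{eq:vi}, obtained by testing the stopping condition against
Slater points. The constraint multiplier is produced once, at the limit point, so
the behavior of the dual iterates never has to be analyzed.

\begin{thebibliography}{99}

\bibitem{AMRS} R.~Andreani, J.~M.~Mart\'inez, A.~Ramos, P.~J.~S.~Silva:
A cone-continuity constraint qualification and algorithmic consequences.
SIAM J. Optim. 26, 96--110 (2016)

\bibitem{BKMW} E.~B\"orgens, C.~Kanzow, P.~Mehlitz, G.~Wachsmuth:
New constraint qualifications for optimization problems in Banach spaces based on
asymptotic KKT conditions. SIAM J. Optim. 30, 2956--2982 (2020). arXiv:1912.06531

\bibitem{CGLY} X.~Chen, L.~Guo, Z.~Lu, J.~J.~Ye:
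An augmented Lagrangian method for non-Lipschitz nonconvex programming.
SIAM J. Numer. Anal. 55, 168--193 (2017)

\bibitem{DJKM} A.~De Marchi, X.~Jia, C.~Kanzow, P.~Mehlitz:
Constrained composite optimization and augmented Lagrangian methods.
Math. Program. 201, 863--896 (2023). arXiv:2203.05276

\bibitem{KS} C.~Kanzow, D.~Steck:
On error bounds and multiplier methods for variational problems in Banach spaces.
SIAM J. Control Optim. 56, 1716--1738 (2018). Numbering as in arXiv:1807.04034

\bibitem{LPT} T.~Liu, T.~K.~Pong, A.~Takeda:
A successive difference-of-convex approximation method for a class of nonconvex
nonsmooth optimization problems. Math. Program. 176, 339--367 (2019).
arXiv:1710.05778

\bibitem{Mo} J.-J.~Moreau:
D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement
polaires. C. R. Acad. Sci. Paris 255, 238--240 (1962)

\bibitem{R} R.~T.~Rockafellar: Convex Analysis. Princeton University Press,
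Princeton (1970)

\bibitem{RS} R.~T.~Rockafellar, J.~Sun:
Solving monotone stochastic variational inequalities and complementarity problems
by progressive hedging. Math. Program. 174, 453--471 (2019)

\bibitem{RW} R.~T.~Rockafellar, R.~J.-B.~Wets: Variational Analysis. Springer,
Berlin (1998)

\bibitem{ZW} C.~Zhang, D.~Wang:
A successive difference-of-convex method for a class of two-stage nonconvex
nonsmooth stochastic conic program via SVI. arXiv:2603.03787 (2026)

\end{thebibliography}

\end{document}
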